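\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf A Half-Laplacian Law and a Nearly Linear-Time Algorithm for\\
Task-Dependent Controllability Scoring of Undirected Diffusive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted average energy controllability score (W-AECS) distributes an actuation budget over $n$ nodes so as to minimize the expected energy of a task with weighting matrix $M$. It is defined implicitly and is computed from dense Gramians. For dynamics generated by any undirected graph Laplacian $L$, we show that the task determines the optimal energy, up to logarithmic factors, through $H=(L+I/T)^{1/2}$, where $T$ is the horizon. With $\Phi=\sum_i\sqrt{(HMH)_{ii}}$, the optimal energy lies between $c\Phi^2/\ln n$ and $C\Phi^2\ln^2n$. The constants are absolute, and both orders are attained. Using $H$ as a preconditioner, we give a randomized algorithm that finds an allocation with energy at most $1+\varepsilon$ times the optimum. Given fast products with a factor of $M$, its arithmetic cost is linear in the size of the graph, up to a polynomial in $1/\varepsilon$ and $\ln(n+nT\|L\|)$. For arbitrary system matrices the algorithm still applies, with polynomial dependence on the normalized horizon and the transient growth. For directed Laplacians, no square matrix $H$ can in general predict the optimal energy within a factor $o(n^{2/3})$.
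\end{abstract}

\section{Introduction}

An intervention in a brain network or a social network usually has a purpose, such as moving activity from one group of nodes to another. Before any input signal is designed, one has to decide how to divide the available resources among the nodes. The answer should depend on the purpose, and it should be obtainable when the network is large.

Controllability scores make this decision by optimizing a Gramian-based criterion over all divisions of a unit budget \cite{ST,SK}. The volumetric score (VCS) and the average energy score (AECS) do not depend on a task. Sato \cite{Sato} introduced W-AECS, which minimizes $\tr(W(p,T)^{-1}M)$, where $M$ is the second moment of the required state displacement. In an experiment with Laplacian dynamics, this score concentrated on the target regions and differed markedly from VCS and AECS. How the weighting determines the score, and when it departs from the earlier scores, were left as open questions \cite[Section~V-C]{Sato}.

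Two difficulties stand in the way. First, the inverse Gramian has no useful explicit form at a general allocation. Work on the scores has addressed uniqueness \cite{SK}, infinite horizons \cite{US}, and robustness \cite{YS}, while energy estimates such as \cite{PZB,KS} concern given driver sets or their cardinality. Second, the available algorithms use dense matrices. The method of \cite{SK,Sato} starts from $n$ Gramians of order $n$. The methods of \cite{US}, and those of \cite{Zare} for related selection problems, solve dense matrix equations. To our knowledge, no subquadratic running time has been established even for AECS on sparse undirected graphs.

For undirected diffusive networks, this paper addresses both difficulties with one observation. After the displacement is multiplied by the \emph{half Laplacian} $H=(L+I/T)^{1/2}$, the allocation problem behaves, up to logarithmic factors, as if the nodes were uncoupled.

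We obtain three groups of results.
\begin{enumerate}
\item For every undirected Laplacian, horizon, and task, we determine the optimal energy up to factors $\ln n$ from below and $\ln^2n$ from above, and give a closed-form allocation that is optimal up to logarithmic factors (Theorem~\ref{thm:law}). This also determines, up to such factors, how much W-AECS gains over VCS.
\item We show that both logarithmic orders are exact (Theorem~\ref{thm:sharp}). For some directed Laplacians, every formula of the same type has an error factor of order at least $n^{2/3}$ (Theorem~\ref{thm:directed}).
\item We compute an allocation with $(1+\varepsilon)$-optimal energy in nearly linear time for undirected Laplacians, given fast products with a factor of $M$ (Theorem~\ref{thm:time}). The rank of $M$ is arbitrary, so AECS is included, and the horizon enters only through its logarithm. For other system matrices, the cost is also polynomial in the normalized horizon and the transient growth.
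\end{enumerate}

Our analytic tools belong to Littlewood--Paley--Stein theory \cite{Stein}. Lai, Li, and Li \cite{LLL} recently found the optimal orders of the square-function inequality for symmetric Markov semigroups. At an exponent of order $\ln n$ and at its conjugate, their theorem gives the orders appearing in Lemmas~\ref{lem:upper} and~\ref{lem:lower}, and their proof uses the same entropies. We claim no novelty for these square-function estimates, and include short finite-dimensional proofs. Our contribution is to turn them into a description of the allocation problem and an algorithm for it. The principle that a linear cost approximator can be boosted to a $(1+\varepsilon)$-approximation is due to Sherman \cite{Sherman}, who applied it to network flows.

Section~II reduces the problem to two Gramian inequalities. Section~III proves them and examines their sharpness. Section~IV develops the algorithm, and Section~V gives conclusions.

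{\bf Notations:}
Throughout, $n\ge2$, and $c,C$ denote positive absolute constants. We write $e_i$ for the standard basis vectors, $\one$ for the all-ones vector, $\Delta_n$ for the probability simplex, and $[s]$ for the diagonal matrix with diagonal $s$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_q$ is the vector $q$-norm, and $\|\cdot\|_{1\to1}$ is the largest absolute column sum. For $F,X\in\R^{n\times r}$, with $F_i$ the $i$th row of $F$, we set $\ip FX=\tr(F^\top X)$, $|F|_1=\sum_i\|F_i\|$, and $|F|_\infty=\max_i\|F_i\|$. The semidefinite order is $\preceq$.

\section{Preliminaries}

\subsection{The scoring problem}

For $A\in\R^{n\times n}$ and $p\in\Delta_n$, the system $\dot x=Ax+[p]^{1/2}u$ has the Gramian
\[
W(p)=\sum_ip_iW_i,\qquad W_i=\int_0^Te^{At}e_ie_i^\top e^{A^\top t}\dd t .
\]
We suppress $T$ and extend $W$ linearly to $\R^n$. A task is a nonzero matrix $M=ZZ^\top$ with $Z\in\R^{n\times r}$. Put
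\[
J(p)=\tr(W(p)^{-1}M),\qquad J^*=\inf_{p\in\Delta_n,\ W(p)\succ O}J(p).
\]
A minimizer is a W-AECS \cite{Sato}. Every entrywise positive $p$ is feasible, and by continuity the infimum may be restricted to such $p$.

For a single displacement $z$, the value $z^\top W(p)^{-1}z$ is the minimum of $\sum_i\|u_i\|_{L^2}^2/p_i$ subject to $\int_0^Te^{At}u(t)\dd t=z$. Minimizing over $p$ shows that $\sqrt{J^*}$ for $M=zz^\top$ is the norm
\begin{equation}
\|z\|_*=\inf\Big\{\sum_i\|u_i\|_{L^2}\ \Big|\ \int_0^Te^{At}u(t)\dd t=z\Big\}.
\label{eq:group}
\end{equation}
This is the cost used in directionally sparse control \cite{HSW}.

Replacing $(A,T)$ by $(TA,1)$ multiplies $J$ by $T$. Our results are invariant under this change, so \emph{all proofs take $T=1$}.

\subsection{Comparison with uncoupled nodes}

For a symmetric invertible matrix $H$, define
\begin{gather*}
Y=HZ,\quad a_i=\|Y_i\|=\sqrt{(HMH)_{ii}},\quad \Phi=\sum_ia_i,\\
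G_i=HW_iH,\qquad G(p)=HW(p)H,\\
\nu_i(F)=\ip F{G_iF}=\int_0^T\|(e^{A^\top t}HF)_i\|^2\dd t,
\end{gather*}
and $N(F)=\max_i\sqrt{\nu_i(F)}$. Then
\begin{equation}
J(p)=\max_X\ \big(2\ip YX-\ip X{G(p)X}\big).
\label{eq:var}
\end{equation}
Taking $X$ to be a multiple of $F$ gives
\begin{equation}
\ip YF\le\sqrt{J^*}\,N(F).
\label{eq:dual}
\end{equation}

If $G_i=e_ie_i^\top$ for all $i$, then $J^*=\Phi^2$. The next assumption is an approximate form of this situation.

\begin{assumption}\label{ass}
There are $\alpha,\beta>0$ and a matrix $\Pi$ with positive entries and unit column sums such that, for all $i$,
\begin{enumerate}
\item[(i)] $\nu_i(F)\le\beta|F|_\infty^2$ for all matrices $F$ with $n$ rows;
\item[(ii)] $e_ie_i^\top\preceq\alpha G(\Pi e_i)$, that is, $(H^{-1}y)_i^2\le\alpha\,y^\top W(\Pi e_i)y$ for all $y\in\R^n$.
\end{enumerate}
\end{assumption}

Condition (ii) implies
\begin{equation}
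[s]\preceq\alpha G(\Pi s)\ \ (s\ge0),\qquad |F|_\infty\le\sqrt\alpha\,N(F).
\label{eq:ii}
\end{equation}

\begin{lemma}\label{lem:compare}
Under Assumption~\ref{ass},
\[
\Phi^2/\beta\le J^*\le J(\Pi a/\Phi)\le\alpha\Phi^2 .
\]
\end{lemma}
\begin{proof}
For the first inequality, apply \eqref{eq:dual} with $F_i=Y_i/a_i$, taking $F_i=0$ if $a_i=0$. For the last, \eqref{eq:ii} bounds the expression in \eqref{eq:var} at $p=\Pi a/\Phi$ by
\[
\sum_ia_i\Big(2\|X_i\|-\frac{\|X_i\|^2}{\alpha\Phi}\Big)\le\alpha\Phi^2 .
\]
\end{proof}

\section{The Half-Laplacian Law}

Except in Section~\ref{sec:directed}, let $A=-L$, where
\[
(Lx)_j=\sum_kc_{jk}(x_j-x_k),\qquad c_{jk}=c_{kj}\ge0 .
\]
Put
\[
H=(L+I/T)^{1/2},\quad \kappa=1+2T\max_jL_{jj},\quad \ell=\ln(n\kappa).
\]
In the proofs we write $S_t=e^{-tL}$ and $\Lambda=I+L=H^2$. The matrices $S_t$ and $\Lambda^{-1}=\int_0^\infty e^{-t}S_t\dd t$ are symmetric and doubly stochastic, and $\|\Lambda\|\le\kappa$. We use the identity
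\begin{equation}
\sqrt\lambda=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-s\lambda})s^{-3/2}\dd s\qquad(\lambda\ge0).
\label{eq:sqrt}
\end{equation}

\subsection{Upper bound on the Gramians}

The first estimate rests on the fact that a diffusion on $n$ nodes can gain at most $\ln n$ units of entropy.

\begin{lemma}\label{lem:upper}
Assumption~\ref{ass}(i) holds with $\beta=11\ln n$.
\end{lemma}
\begin{proof}
Let $|F|_\infty\le1$, $\varphi(t)=e_i^\top S_tF$, and $\rho(s)=S_se_i$. We work on the connected component of $i$, where $\rho(s)>0$ for $s>0$. The entropy $\Ent(s)=-\sum_j\rho_j\ln\rho_j$ lies in $[0,\ln n]$, and
\[
\Ent'(s)=\sum_{j<k}c_{jk}(\rho_j-\rho_k)(\ln\rho_j-\ln\rho_k)\ge0 .
\]
Fix $t>0$. For $0<s\le t$, put $X(s)=S_{t-s}F$ and $v(s)=\sum_j\rho_j\|X_j\|^2\in[0,1]$. Since $\rho'=-L\rho$ and $X'=LX$,
\[
v'(s)=\sum_{j<k}c_{jk}(\rho_j+\rho_k)\|X_j-X_k\|^2 .
\]
For every such $s$,
\[
\varphi'(t)=-\rho^\top LX=-\sum_{j<k}c_{jk}(\rho_j-\rho_k)(X_j-X_k).
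\]
The logarithmic mean is at most the arithmetic mean, so $(x-y)^2\le\frac12(x+y)(x-y)(\ln x-\ln y)$. The Cauchy--Schwarz inequality therefore gives $\|\varphi'(t)\|^2\le\frac12\Ent'(s)v'(s)$. Take square roots, integrate over $s\in[t/2,t]$, and apply Cauchy--Schwarz again. This yields
\[
t^2\|\varphi'(t)\|^2\le2\big(\Ent(t)-\Ent(t/2)\big),
\]
which also follows from \cite[Lemma~3.1]{LLL}. Consequently,
\begin{align}
\int_0^\infty t\|\varphi'(t)\|^2\dd t&\le2\int_0^\infty\Ent'(s)\int_s^{2s}\frac{{\rm d}t}t\dd s\notag\\
&\le2\ln2\,\ln n.\label{eq:g}
\end{align}

Checking on each eigenspace of $L$ shows that
\[
e_i^\top L^{1/2}S_tF=-\frac1{\sqrt\pi}\int_1^\infty\frac{\sqrt t\,\varphi'(bt)}{\sqrt{b-1}}\dd b .
\]
By \eqref{eq:g}, the $L^2(0,\infty)$ norm of $t\mapsto\sqrt t\,\varphi'(bt)$ is at most $b^{-1}\sqrt{2\ln2\ln n}$. Since $\int_1^\infty b^{-1}(b-1)^{-1/2}\dd b=\pi$, Minkowski's inequality bounds the $L^2$ norm of the left side by $\sqrt{2\pi\ln2\ln n}$.

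Finally, \eqref{eq:sqrt} shows that
\[
H-L^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-s})S_s\,s^{-3/2}\dd s
\]
is doubly stochastic. Hence $\sqrt{\nu_i(F)}\le1+\sqrt{2\pi\ln2\ln n}\le\sqrt{11\ln n}$.
\end{proof}

\subsection{Lower bounds on the Gramians}

We first record two inequalities. Since $1+\lambda\le2\lambda/(1-e^{-2\lambda})\le2(1+\lambda)$ for $\lambda>0$,
\begin{equation}
\Lambda^{-1}/(2n)\preceq W(\one/n)\preceq\Lambda^{-1}/n .
\label{eq:uniform}
\end{equation}
Next, for $s\le1\le t$, Jensen's inequality gives $(S_ty)_i^2\le\sum_j(S_{t-s})_{ij}(S_sy)_j^2$. Use $e^{-t}\le e^{-(t-s)}$ and integrate over $t\ge1$ and $s\in[0,1]$ to obtain
\begin{equation}
\int_1^\infty e^{-t}(S_ty)_i^2\dd t\le y^\top W(\Lambda^{-1}e_i)y .
\label{eq:tail}
\end{equation}

We verify condition (ii) twice. The first matrix $\Pi$ is explicit and will be used in the algorithm.

\begin{lemma}\label{lem:explicit}
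Assumption~\ref{ass}(ii) holds with $\alpha=4(\ell+2)$ and
\begin{equation}
\Pi=\frac{\ell I+(I+TL)^{-1}+\one\one^\top/n}{\ell+2}.
\label{eq:Pi}
\end{equation}
\end{lemma}
\begin{proof}
Split the integral
\[
\sqrt\pi\,(H^{-1}y)_i=\int_0^\infty t^{-1/2}e^{-t}(S_ty)_i\dd t
\]
at $t_0=1/(n\kappa)$ and at $1$, and call the three parts $I_1,I_2,I_3$. By \eqref{eq:uniform}, $I_1^2\le4t_0\|y\|^2\le8y^\top W(\one/n)y$. By Cauchy--Schwarz, $I_2^2\le\ell\,y^\top W_iy$. By Cauchy--Schwarz and \eqref{eq:tail}, $I_3^2\le y^\top W(\Lambda^{-1}e_i)y$. Therefore
\begin{align*}
\pi(H^{-1}y)_i^2&\le10(I_1^2/8+I_2^2+I_3^2)\\
&\le10(\ell+2)\,y^\top W(\Pi e_i)y .
\end{align*}
\end{proof}

The second choice removes all dependence on the horizon and the edge weights. It uses Hopf's maximal inequality \cite[Section~1.6]{Krengel}: if $P$ is doubly stochastic, $f\ge0$, and $\vartheta>0$, then at most $|f|_1/\vartheta$ indices $j$ satisfy $\sup_{K\ge1}\frac1K\sum_{k=0}^{K-1}(P^kf)_j>\vartheta$.

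\begin{lemma}\label{lem:lower}
Assumption~\ref{ass}(ii) holds with $\alpha=C\ln^2n$ and a suitable $\Pi$.
\end{lemma}
\begin{proof}
Fix $i$, and put $R_t=(I+t\Lambda)^{-1}$, $x(t)=R_te_i$, and
\[
g_j=\Big(\int_0^\infty(x_j(t)-x_j(2t))^2\frac{{\rm d}t}t\Big)^{1/2}.
\]
We first show that
\begin{equation}
|g|_1\le\bar g:=2(2+\ln n).
\label{eq:gsum}
\end{equation}

Write $L=d(I-P)$ with $d>0$ and $P$ doubly stochastic. Then $R_t=\sum_{k\ge0}b_kP^k$, where $b_k=(td)^k/(1+t+td)^{k+1}$ decreases in $k$ and sums to $1/(1+t)$. Summation by parts shows that $\bar x_j:=\sup_tx_j(t)$ is bounded by the supremum in Hopf's inequality with $f=e_i$. Thus the $k$th largest $\bar x_j$ is at most $1/k$, and
\begin{equation}
\sum_j(\bar x_j+1/n)\le2+\ln n .
\label{eq:max}
\end{equation}

Let $\psi(u)=(u+1/n)\ln(1+nu)-u$, so that $\psi'(u)=\ln(1+nu)$ and $\psi''(u)=1/(u+1/n)$. Then $\mathcal E(t)=\sum_j\psi(x_j(t))$ lies in $[0,\ln(1+n)]$. With $v=x(2t)$, the resolvent identity gives $x(t)-v=(I-R_t)v$. The matrix $R_t$ is symmetric and nonnegative with row sums $1/(1+t)$, so
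\begin{multline*}
\sum_j\psi'(v_j)(x_j(t)-v_j)=\frac t{1+t}\sum_jv_j\psi'(v_j)\\
+\sum_{j<k}(R_t)_{jk}(\psi'(v_j)-\psi'(v_k))(v_j-v_k)\ge0 .
\end{multline*}
Taylor's formula now yields
\[
\mathcal E(t)-\mathcal E(2t)\ge\frac12\sum_j\frac{(x_j(t)-x_j(2t))^2}{\bar x_j+1/n}.
\]
The integral of the left side against ${\rm d}t/t$ telescopes and is at most $\ln2\ln(1+n)$. Hence $\sum_jg_j^2/(\bar x_j+1/n)\le2\ln2\ln(1+n)$. Together with \eqref{eq:max} and Cauchy--Schwarz, this proves \eqref{eq:gsum}.

Put $c_0=\int_0^\infty e^{-u}u^{-1/2}\big(\frac1{1+u}-\frac1{1+2u}\big)\dd u>0$. Substituting $u=t\lambda$ for each eigenvalue $\lambda$ of $\Lambda$ gives
\[
c_0H^{-1}e_i=\int_0^\infty e^{-t}S_t\,\frac{x(t)-x(2t)}{\sqrt t}\dd t .
\]
Pair this with $y$, apply Cauchy--Schwarz first in $t$ and then in $j$, and use \eqref{eq:tail}:
\begin{align*}
c_0^2(H^{-1}y)_i^2&\le|g|_1\sum_jg_j\int_0^\infty e^{-2t}(S_ty)_j^2\dd t\\
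&\le\bar g\,y^\top W(g+\Lambda^{-1}g)y .
\end{align*}
The vector $(g+\Lambda^{-1}g)/(3\bar g)$ has mass at most $2/3$. Let $\Pi e_i$ be a positive probability vector that dominates it. Then (ii) holds with $\alpha=3\bar g^2/c_0^2$.
\end{proof}

\subsection{Optimal energy and a closed-form allocation}

\begin{theorem}\label{thm:law}
For every undirected Laplacian $L$, horizon $T>0$, and task $M$,
\begin{equation}
\frac{\Phi^2}{11\ln n}\le J^*\le C(\ln n)^2\,\Phi^2 .
\label{eq:law}
\end{equation}
Moreover, with $\Pi$ as in \eqref{eq:Pi}, the allocation $\hat p=\Pi a/\Phi$ satisfies $J(\hat p)\le44(\ell+2)(\ln n)J^*$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:compare} with Lemmas~\ref{lem:upper} and~\ref{lem:lower}, and then with Lemmas~\ref{lem:upper} and~\ref{lem:explicit}.
\end{proof}

Thus $\hat p$ distributes all but a fraction $2/(\ell+2)$ of the budget in proportion to $a_i=(\mathbb E[(Hz)_i^2])^{1/2}$, where $z$ is the random displacement and $M=\mathbb E[zz^\top]$.

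For symmetric $A$, the uniform allocation is a VCS \cite[Theorem~2]{SK}. Its loss on a given task is governed by $n_{\rm eff}=\Phi^2/\|a\|^2\in[1,n]$, the effective number of nodes carrying $a$.

\begin{corollary}
In the setting of Theorem~\ref{thm:law},
\[
\frac c{\ln^2n}\,\frac n{n_{\rm eff}}\le\frac{J(\one/n)}{J^*}\le22\ln n\,\frac n{n_{\rm eff}} .
\]
\end{corollary}
\begin{proof}
Since $\tr(\Lambda M)=\|a\|^2$, \eqref{eq:uniform} gives $n\|a\|^2\le J(\one/n)\le2n\|a\|^2$. Combine this with \eqref{eq:law}.
\end{proof}

\begin{example}
Let $M=zz^\top$, where $z$ is the indicator of a target set $\Omega$. By \eqref{eq:sqrt}, $H$ has nonpositive off-diagonal entries, and $H\one=T^{-1/2}\one$. With $b=\sum_{i\in\Omega,\,j\notin\Omega}|H_{ij}|$, we obtain
\[
\sum_{i\in\Omega}a_i=|\Omega|T^{-1/2}+b,\qquad\sum_{i\notin\Omega}a_i=b .
\]
More than half of the profile $a/\Phi$ lies on the target, however large the network is. This resembles the concentration reported in \cite{Sato}, although the network used there is directed.
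\end{example}

\subsection{Sharpness}

We use nested cliques with widely separated weights. The idea of imitating a martingale by a semigroup with separated rates goes back to Neveu; see \cite{XZ}.

\begin{theorem}\label{thm:sharp}
For every $n\ge2$, there are an undirected Laplacian and a rank-one task with $J^*\ge\frac14(\ln n)^2\Phi^2$. There is also such a pair with $J^*\le12\Phi^2/\ln n$.
\end{theorem}
\begin{proof}
Take integers $1=n_0<\dots<n_K\le n$. Let $P_k$ replace the first $n_k$ coordinates by their mean and fix the others, so that $I-P_k$ is the Laplacian of a clique. For $\vartheta>1$, put $\lambda_k=\vartheta^{K+1-k}$ for $k\le K$, $\lambda_{K+1}=0$, and
\[
L=\sum_{k=1}^K(\lambda_k-\lambda_{k+1})(I-P_k).
\]
Let $v_k=\one_{n_{k-1}}-(n_{k-1}/n_k)\one_{n_k}$, where $\one_j$ is the indicator of $\{1,\dots,j\}$. Then $P_lv_k=v_k$ for $l<k$ and $P_lv_k=0$ for $l\ge k$, so $Lv_k=\lambda_kv_k$. As $\vartheta\to\infty$, the Gram matrix of the functions $\sqrt{1+\lambda_k}\,e^{-\lambda_kt}$ in $L^2(0,1)$ tends to $I/2$. Thus, for $f=\sum_k\pm v_k$,
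\begin{equation}
\nu_i(f)\to\frac12\sum_k(v_k)_i^2 .
\label{eq:limit}
\end{equation}

First let $n_k=k+1$, $K=n-1$, and $f=\sum_kv_k$. Since $\sum_k(v_k)_i^2\le1+\sum_{k\ge2}k^{-2}<2$, we have $N(f)\le1$ for large $\vartheta$. The displacement $z=H^{-1}e_1$ has $\Phi=1$, and \eqref{eq:dual} gives
\[
\sqrt{J^*}\ge f_1=\sum_{k=2}^n\frac1k\ge\frac12\ln n .
\]

Next let $n_k=2^k$, $K=\lfloor\log_2n\rfloor$, and $f=\sum_k(-1)^kv_k$. At a fixed node, the sequence $(v_k)_i$ consists of zeros, then at most one value $-1/2$, then values $1/2$. Hence $|f|_\infty\le1$. By \eqref{eq:limit}, $Q:=\nu_1(f)\to K/8$, so $Q\ge(\ln n)/12$ for large $\vartheta$. The displacement $z=W_1Hf$ is produced by the single input $u_1(t)=(S_tHf)_1$, so $J^*\le Q$ by \eqref{eq:group}. Also $\Phi\ge f^\top Hz=Q$. Therefore $J^*\le\Phi^2/Q$.
\end{proof}

\subsection{Failure for directed networks}\label{sec:directed}

A directed Laplacian is defined as above without requiring $c_{jk}=c_{kj}$. In this class the law cannot be restored by another choice of $H$.

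\begin{theorem}\label{thm:directed}
For infinitely many $n$, there is a directed Laplacian $L$ with the following property for $A=-L$ and $T=1$. If $H\in\R^{n\times n}$ and $\alpha,\beta>0$ satisfy
\[
|Hz|_1^2/\beta\le\|z\|_*^2\le\alpha|Hz|_1^2\quad\text{for all }z,
\]
then $\alpha\beta\ge cn^{2/3}$.
\end{theorem}
\begin{proof}
We use a trace argument of the kind familiar from projection constants. Let $k\ge4$ be a power of $4$, and let $U=U^\top=U^{-1}$ be the normalized Sylvester--Hadamard matrix of order $k$. Its entries are $\pm k^{-1/2}$ and its first column is positive.

Take $2k$ sources $(j,\pm)$ without incoming edges, and $k$ groups of $\sqrt k$ sinks, so that $n=k^{3/2}+2k$. For each $j$, every sink in group $i$ receives an edge of weight $1/k$ from $(j,\operatorname{sign}U_{ij})$. Then $e^{At}e_s=e^{-t}e_s$ for a sink $s$, and
\[
e^{At}e_{j\pm}=e_{j\pm}+(1-e^{-t})b_{j\pm},
\]
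where $b_{j\pm}$ equals $1/k$ on the sinks fed by $(j,\pm)$ and zero elsewhere. Let $\Gamma\in\R^{k\times n}$ sum the coordinates in each group, and put $\iota=k^{-1/2}\Gamma^\top$. Then
\[
\Gamma\iota=I,\quad\Gamma b_{j\pm}=\tfrac12U(e_1\pm e_j),\quad b_{j+}-b_{j-}=\iota Ue_j .
\]

Two facts follow from \eqref{eq:group}. First, a fixed input at $s$ produces $e_s$, and a fixed input of mean zero at $(j,\pm)$ produces $b_{j\pm}$. Hence $\|\iota e_j\|_*\le C$ and $\|\iota Ue_j\|_*\le C$. Second, separating the inputs at sinks from those at sources shows that every $z$ satisfies $\Gamma z=x+Ux'$ for some $x,x'$ with $|x|_1+|x'|_1\le2\|z\|_*$.

The hypothesis makes $H$ invertible. By the second fact, $\Gamma H^{-1}=X+UX'$, where $X$ and $X'$ have $\|\cdot\|_{1\to1}$ norm at most $2\sqrt\alpha$. By the first, $H\iota$ and $H\iota U$ have $\|\cdot\|_{1\to1}$ norm at most $C\sqrt\beta$. Every $V\in\R^{k\times k}$ satisfies $|\tr(UV)|\le\sqrt k\,\|V\|_{1\to1}$. Therefore
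\[
k=\tr(\Gamma\iota)=\tr(UXH\iota U)+\tr(UX'H\iota)\le C\sqrt{\alpha\beta k},
\]
which gives $\alpha\beta\ge ck$.
\end{proof}

\section{Computation in Nearly Linear Time}

We now remove the logarithmic loss by iteration. The method needs only Assumption~\ref{ass}, so we first verify that assumption for a general system matrix. Define the normalized horizon and the transient growth by
\[
\tau=\max\{1,T\|A\|_{1\to1}\},\qquad\gamma=\max_{0\le t\le T}\|e^{At}\|_{1\to1}.
\]
If $A=-L$ for a directed Laplacian with a positive left null vector $v$, then $\gamma\le\max_iv_i/\min_iv_i$. In particular, $\gamma=1$ for balanced networks.

\begin{lemma}\label{lem:general}
For any $A$ and $T=1$, Assumption~\ref{ass} holds with $H=I$, $\alpha=6\tau$, and $\beta=\gamma^2$.
\end{lemma}
\begin{proof}
Condition (i) follows from $|e^{A^\top t}F|_\infty\le\gamma|F|_\infty$. For (ii), put $y(t)=e^{A^\top t}y$. Integrating the derivative of $(1-\tau t)y_i(t)$ gives
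\[
y_i=\int_0^{1/\tau}\Big(\tau y_i(t)-(1-\tau t)\sum_jA_{ji}y_j(t)\Big)\dd t .
\]
Let $V=I+(|A_{jk}|)_{j,k}/\tau$, whose column sums are at most $2$. Then $|y_i|\le\sqrt\tau\sum_jV_{ji}(y^\top W_jy)^{1/2}$, so $y_i^2\le2\tau\,y^\top W(Ve_i)y$. Obtain $\Pi$ from $V/3$ by spreading the missing mass of each column uniformly over that column.
\end{proof}

\subsection{Preconditioned iteration}

Fix $\delta\in(0,1/10]$ and an estimate $\tilde\Phi\in[\Phi/2,\Phi]$. Put $\chi=\alpha\beta$, which is at least $1$ by Lemma~\ref{lem:compare}, and
\[
q=\Big\lceil\frac{\ln n}\delta\Big\rceil,\quad
\theta=\frac{\delta\tilde\Phi}{4\sqrt\chi},\quad
h=\frac\theta{32q\beta},\quad
\eta=\frac\delta{128\chi}.
\]
For $F\ne O$, let $\omega_i(F)=(\nu_i(F)/\|\nu(F)\|_q)^{q-1}$, and let $\omega(O)=\one/n$. By H\"older's inequality,
\begin{equation}
1\le|\omega|_1\le n^{1/q}\le e^\delta,\qquad\sum_i\omega_i\nu_i=\|\nu\|_q .
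\label{eq:omega}
\end{equation}
Algorithm~\ref{alg} splits the task $Y$ into a part $G(w)F$ served by the allocation $w$ and a residual $E$. Once the residual is small, a fraction $\delta$ of the budget serves it through $\Pi$.

\begin{algorithm}[t]
\caption{Preconditioned scoring}\label{alg}
\begin{algorithmic}[1]
\STATE $F\leftarrow O$.
\LOOP
\STATE Choose $w\ge0$ with $|w-\omega(F)|_1\le\eta$.
\STATE $E\leftarrow Y-G(w)F$.
\STATE Choose $s$ with $1\le s_i/(\|E_i\|+\theta/n)\le2$ for all $i$.
\STATE $\sigma\leftarrow|s|_1$.
\STATE If $\sigma\le4\theta$, return $p=(1-\delta)w/|w|_1+\delta\Pi s/\sigma$.
\STATE $F\leftarrow F+h[s]^{-1}E$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:iter}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} makes at most $k_{\max}=2^{14}q\chi^2/\delta^2$ updates. It returns a positive $p\in\Delta_n$ with $J(p)\le(1+6\delta)J^*$.
\end{lemma}
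\begin{proof}
Let $\Psi(F)=\frac12\|\nu(F)\|_q-\ip YF$. By \eqref{eq:dual},
\[
\Psi(F)\ge\tfrac12N(F)^2-\sqrt{J^*}N(F)\ge-J^*/2 .
\]
In particular, $\Psi(F)\le0$ implies $N(F)\le2\sqrt{J^*}$. We show that every update from such a point decreases $\Psi$ by a fixed amount. Since $\Psi(O)=0$, this applies to all updates.

At an update, $\sigma>4\theta$ and $\sigma\le2|E|_1+2\theta$, so $|E|_1\ge\sigma/4$. The direction $D=[s]^{-1}E$ satisfies $|D|_\infty\le1$ and
\[
\ip ED=\sum_i\frac{\|E_i\|^2}{s_i}\ge\frac{|E|_1^2}\sigma\ge\frac\theta4 .
\]
Moreover,
\[
|\ip{G(\omega-w)F}D|\le\eta N(F)N(D)\le2\eta\sqrt\chi\,\Phi\le\theta/8 .
\]
The derivative of $\Psi$ along $D$ is $\ip{G(\omega)F-Y}D$, and is therefore at most $-\theta/8$.

Along the line $F+tD$ we have $\nu_i''=2\nu_i(D)\le2\beta$ and $(\nu_i')^2\le4\beta\nu_i$. If the line avoids $O$, differentiating twice and dropping a nonpositive term gives
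\begin{align*}
(\|\nu\|_q)''&\le\sum_i\omega_i\nu_i''+(q-1)\sum_i\frac{\nu_i^{q-2}(\nu_i')^2}{\|\nu\|_q^{q-1}}\\
&\le4q\beta|\omega|_1\le8q\beta .
\end{align*}
If the line meets $O$ at $t_0$, then $\|\nu\|_q=(t-t_0)^2\|\nu(D)\|_q$, and the same bound holds. Hence
\begin{equation}
\Psi(F+hD)-\Psi(F)\le-\frac{h\theta}8+2q\beta h^2=-\frac{\theta^2}{512q\beta}.
\label{eq:descent}
\end{equation}
Since $J^*\le\alpha\Phi^2$ and $\theta\ge\delta\Phi/(8\sqrt\chi)$, there are at most $k_{\max}$ updates.

At termination, $\sqrt\alpha\,\sigma\le\delta\Phi/\sqrt\beta\le\delta\sqrt{J^*}$. Put $Q=\ip F{G(w)F}=\ip YF-\ip EF$. By \eqref{eq:omega}, \eqref{eq:dual}, and \eqref{eq:ii},
\[
(1-\eta)N(F)^2\le Q\le(1+\delta)\sqrt{J^*}N(F),
\]
so $Q\le(1+\delta)^2J^*/(1-\eta)$. Also by \eqref{eq:ii},
\[
G(p)\succeq\frac{1-\delta}{|w|_1}G(w)+\frac\delta{\alpha\sigma}[s].
\]
Insert this and $Y=G(w)F+E$ into \eqref{eq:var}, and maximize the two parts separately. Since $\sum_i\|E_i\|^2/s_i\le\sigma$, we obtain
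\begin{align*}
J(p)&\le\frac{|w|_1Q}{1-\delta}+\frac{\alpha\sigma^2}\delta\\
&\le\Big(\frac{(e^\delta+\delta/128)(1+\delta)^2}{(1-\delta/128)(1-\delta)}+\delta\Big)J^* .
\end{align*}
The last factor is convex in $\delta$, equals $1$ at $0$, and is below $1.6$ at $1/10$. It is thus at most $1+6\delta$.
\end{proof}

\subsection{Implementation without dense matrices}

Let $m$ be the number of nonzero entries of $A$. We count expected operations in exact real arithmetic and consider two cases:
\begin{enumerate}
\item[(a)] $A=-L$ is undirected. We use Lemmas~\ref{lem:upper} and~\ref{lem:explicit}, and put $\varrho=\ln(n\kappa)$.
\item[(b)] $A$ is arbitrary. We use Lemma~\ref{lem:general}, and put $\varrho=\tau+\ln n$.
\end{enumerate}

We need two published results. First, for a symmetric diagonally dominant $L$ with nonnegative diagonal, $e^{-L}v$ can be computed to error $\zeta\|v\|$ in $(m+n)\ln(2+\|L\|)\ln^{O(1)}(n/\zeta)$ operations \cite[Theorem~1.2]{OSV}. Second, for $X\succeq O$ and $\xi,\xi'\in(0,1)$, the average of $g^\top Xg$ over at least $6\xi^{-2}\ln(2/\xi')$ independent random sign vectors $g$ is within $\xi\tr X$ of $\tr X$ with probability at least $1-\xi'$ \cite[Theorem~1]{RA}.

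\begin{lemma}\label{lem:prim}
Let $T=1$, $\|v\|\le1$, $w\ge0$, $|w|_1\le2$, and $0<\zeta<1/4$. In both cases, $Hv$, $\Pi v$, $G(w)v$, and $\nu(v)$ can be computed to Euclidean error $\zeta$ in $(m+n)(\varrho+\ln(1/\zeta))^{O(1)}$ operations.
\end{lemma}
\begin{proof}
In case (a), $H=\Lambda H^{-1}$ and $\|\Lambda\|\le\kappa$. It thus suffices to compute $H^{-1}v$, $\Lambda^{-1}v$, $W(w)v$, and $(v^\top W_iv)_i$ to error $(\zeta/(n\kappa))^C$. The first two are the integrals over $(0,\infty)$ of $(\pi t)^{-1/2}e^{-t}S_tv$ and $e^{-t}S_tv$. The last two are the integrals over $(0,1)$ of $S_t[w]S_tv$ and $((S_tv)_i^2)_i$.

Discarding $t\notin[2^{-b},2^b]$ causes an error $O(2^{-b/2})$. The integrands are holomorphic for $\operatorname{Re}t>0$ and are bounded there by $2\max\{1,|t|^{-1/2}\}$, because $\|S_t\|\le1$. Gauss quadrature therefore converges geometrically on each dyadic interval, at a rate independent of the interval \cite[Theorem~19.3]{Trefethen}. So $O(b^2)$ nodes give a total error $O(2^{-b/2})$. Take $b=O(\ln(n\kappa/\zeta))$ and evaluate the integrands to error $2^{-2b}$ by \cite{OSV}.

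In case (b), $H=I$ and $\Pi$ is sparse plus rank one. Replace $e^{At}$ by its Taylor polynomial of degree $O(\tau+\ln(n/\zeta))$ and integrate the resulting vector polynomials exactly.
\end{proof}

We assume that $r\le2n$ and that $Zg$ can be evaluated to error $\zeta\|Z\|\|g\|$ in $t_Z\ln^{O(1)}(1/\zeta)$ operations. For AECS, a single displacement, or a diagonal plus rank-one weight, $t_Z=O(n)$. The experiment of \cite{Sato} uses a weight of the form $\mu\mu^\top+b^2e^{-TL}e^{-TL^\top}$. Given $\mu$, this is covered by $Z=(\mu,\ be^{-TL})$ and the exponential routines above, since $\|e^{-TL}\|\ge1$.

\begin{theorem}\label{thm:time}
Let $0<\varepsilon<1$. A randomized algorithm returns, with probability at least $1-1/n$, a positive $p\in\Delta_n$ with $J(p)\le(1+\varepsilon)J^*$. Its cost is
\[
(m+n+t_Z)\big(\ln(2n\kappa)/\varepsilon\big)^{O(1)}
\]
for undirected Laplacian dynamics, and
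\[
(m+n+t_Z)\big(\tau\gamma\ln(2n)/\varepsilon\big)^{O(1)}
\]
for an arbitrary matrix $A$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} with $\delta=\varepsilon/10$, for at most $k_{\max}$ updates. The matrices $F$ and $E$ are never formed. We store only the pairs $(w,s)$, which define them exactly. For $g\in\R^r$, the vector $Fg$ is obtained by starting from $f=0$ and replaying
\begin{equation}
f\leftarrow f+h[s]^{-1}(HZg-G(w)f)
\label{eq:replay}
\end{equation}
over the stored pairs. Then $Eg=HZg-G(w)Fg$.

\emph{Sampling.} The numbers $a_i^2$, $\nu_i(F)$, and $\|E_i\|^2$ are traces of positive semidefinite matrices, whose quadratic forms are $(Yg)_i^2$, $\nu_i(Fg)$, and $(Eg)_i^2$. One vector $g$ serves all $i$ at once. Put $\xi=\eta/(32q)$. For each of these families, in each iteration, draw $O(\xi^{-2}\ln(nk_{\max}))$ fresh sign vectors. By \cite{RA}, applied conditionally on the past, and a union bound, all the estimates have relative error at most $\xi/2$ with probability at least $1-1/n$.

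These estimates supply $\tilde\Phi$ and $s$. To obtain $w$ when $F\ne O$, it is enough to have $\tilde\nu\ge0$ with $|\tilde\nu-\nu|_\infty\le\xi N(F)^2$. Indeed, $n^{1/q}\le2$ gives $\|\tilde\nu-\nu\|_q\le2\xi\|\nu\|_q$. The vectors $x=\nu/\|\nu\|_q$ and $\tilde x=\tilde\nu/\|\tilde\nu\|_q$ then satisfy $\|\tilde x-x\|_q\le4\xi$. Hence $w_i=\tilde x_i^{q-1}$ satisfies
\[
|w-\omega|_1\le4q\xi\sum_i(x_i^{q-2}+\tilde x_i^{q-2})\le8q\xi n^{2/q}\le\eta .
\]

\emph{Inexact products.} Since $H\succeq I$, we have $\|Z\|\le\Phi$. An accuracy $\zeta$ with $\ln(1/\zeta)=O(\varrho)$ thus suffices for $\tilde\Phi$. Rescale $Z$ so that $\tilde\Phi=1$. We can then tolerate additional errors $\theta/(4n)$ in $\|E_i\|$ and $\xi N(F)^2/2$ in $\nu_i(F)$. After the first update, \eqref{eq:dual} and \eqref{eq:descent} give
\[
\sqrt{J^*}N(F)\ge-\Psi(F)\ge\theta^2/(512q\beta).
\]
As $\alpha,\beta\ge1$ in both cases, the tolerances are at least $(\delta/(n\chi))^C$.

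Assumption~\ref{ass}(i) gives $\|G(w)\|\le2\beta$, and $s_i\ge\theta/n$. The linear part of \eqref{eq:replay} therefore has norm at most $1+n$. If each product has accuracy $\zeta$, each sample has error at most $\zeta\exp(O(k_{\max}\ln n+\varrho))$. So $\ln(1/\zeta)=O(k_{\max}\ln n+\varrho)$ suffices.

\emph{Output and cost.} In case (b), $\Pi s/\sigma$ is computed exactly. In case (a), its entries are at least $1/(n(\ell+2))$, so Lemma~\ref{lem:prim} gives them to relative error $\delta/3$. After normalization, the output dominates $p/(1+\delta)$ entrywise. Its energy is at most $(1+\delta)(1+6\delta)J^*\le(1+\varepsilon)J^*$.

There are $O(k_{\max}^2\xi^{-2}\ln(nk_{\max}))$ products in total. Since $\chi=O(\ell\ln n)$ in case (a) and $\chi=6\tau\gamma^2$ in case (b), Lemma~\ref{lem:prim} gives the stated costs.
\end{proof}

\begin{remark}
Theorems~\ref{thm:law} and~\ref{thm:time} bound the energy of an allocation. They do not bound its distance to a minimizer. Theorem~\ref{thm:time} is an asymptotic result whose exponents have not been optimized, and we make no claim about speed on small networks.
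\end{remark}

\section{Conclusions}

\subsection{Summary}

On an undirected diffusive network, the node-wise size of the half Laplacian of the displacement determines the optimal energy up to sharp logarithmic factors, uniformly in the graph, the horizon, and the task. It also gives an explicit allocation. Used as a preconditioner, the half Laplacian yields $(1+\varepsilon)$-optimal allocations in nearly linear time whenever the task has a fast factor, without forming a Gramian. No comparable formula holds for all directed Laplacians.

\subsection{Extension}

Leakage and signed symmetric couplings can be included. Let $A=-L$ with $L$ symmetric and $L_{ii}\ge\sum_{j\ne i}|L_{ij}|$. Gremban's double cover \cite{Gremban} is an undirected Laplacian $\hat L$ on $2n$ nodes with $O(m+n)$ edges and $\hat L(y,-y)=(Ly,-Ly)$. Apply Lemmas~\ref{lem:upper}--\ref{lem:lower} to $\hat L$ with arguments of this antisymmetric form, and add the weights that $\Pi$ gives to the two copies of each node. This verifies Assumption~\ref{ass} for $L$. Hence \eqref{eq:law} and the first bound of Theorem~\ref{thm:time} hold with $2n$ in place of $n$.

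\subsection{Future Works}

Two questions remain open:
\begin{itemize}
\item Can the polynomial dependence on $1/\varepsilon$ in Theorem~\ref{thm:time} be made polylogarithmic?
\item Can balanced directed networks be treated in nearly linear time with only polylogarithmic dependence on the horizon?
\end{itemize}

\end{document}
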